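# Local-Global Shortest Path Algorithms on Random Graphs with Adversarial Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-global algorithms estimate shortest distances from the distances of each node to random seed sets. On unweighted sparse Erdős–Rényi (ER) graphs, embedding dimension about $n^{1-\varepsilon}$ is known to give $(1-\varepsilon)$-factor lower bounds and $(1+\varepsilon)$-factor upper bounds for most pairs of nodes. We let an adversary inspect the graph and then give each edge any length in $[1,2]$. We prove that, simultaneously for all such lengths, the required dimension is $n^{1-\varepsilon+o(1)}$ for the lower bound and $n^{(1-\varepsilon)/2+o(1)}$ for the upper bound. The first exponent is optimal among all non-expanding embeddings into $\ell_\infty$. The constant 2 is sharp. For lengths in $[1,W]$ with $W>2$, the algorithm's worst-case exponent for the lower bound becomes $1-2\varepsilon/W+O(\varepsilon^2)$. We also show that, for every choice of lengths in $[1,2]$, the typical distance is asymptotic to $\log n$ divided by the volume entropy.

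## 1 Introduction

A common way to answer distance queries on a large network is to store at each node its distances to a collection of seed sets, and to combine two such records by the triangle inequality. The method originates in the embeddings of Bourgain (1985). Its worst-case guarantees are due to Matoušek (1996) and Das Sarma et al. (2010).

Our starting point is the paper *Local-global shortest path algorithms on random graphs, enhanced with GNNs* (Anonymous), cited below as [LG]. Its Theorems 3.2 and 3.4 state that, on sparse ER graphs, $\omega(n^{1-\varepsilon})$ rounds of seed sampling give $(1\pm\varepsilon)$-approximations for a random pair of nodes. Le, Ruiz and Dhara (2025; 2026) obtain the same exponent, up to an arbitrarily small constant, for more general seed sizes and for inhomogeneous random graphs.

These results concern unit edge lengths. Yet one motivation given in [LG] is a network whose lengths change often, and such lengths can depend on the network in complicated ways. Branching process approximations extend to independent random lengths (Bhamidi et al., 2017). They do not apply when the lengths are chosen after the whole graph has been revealed.

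**Theoretical contributions.** We show that a single sample of the graph works for all lengths within a factor 2 of each other, and we determine both exponents. The table lists the exponent of $n$ in the embedding dimension.

| | Edge lengths | $(1-\varepsilon)$ lower bound | $(1+\varepsilon)$ upper bound |
|---|---|---|---|
| [LG]; Le et al. | all equal | at most $1-\varepsilon$ | at most $1-\varepsilon$ |
| Theorems 3.2, 3.6 | any in $[1,2]$ | exactly $1-\varepsilon$ | exactly $(1-\varepsilon)/2$ |
| Theorem 4.1 | worst in $[1,W]$, $W>2$ | $1-2\varepsilon/W+O(\varepsilon^2)$ | at most $1-2\varepsilon/W$ |

Thus 2 is exactly the largest ratio of lengths up to which the lower bound exponent of [LG] holds for every $\varepsilon$. Corollary 3.5 identifies the typical distance under adversarial lengths. The closest results we know are those of Bhamidi et al. (2017) for independent lengths and of Lubetzky and Peres (2016) for unweighted Ramanujan graphs.

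**Methodological contributions.** We replace branching processes by deterministic arguments about non-backtracking walks. Neighborhood growth is bounded above by an operator form of the bubble inequality for self-avoiding walks (Madras and Slade, 1993). It is bounded below by running the maximal-entropy chain of Parry (1964) and showing that its trajectories rarely merge. This step uses two further known ideas. Very sparse graphs can be approximated by random forests (Arora et al., 2012), and tree-like structure forces eigenvectors to spread out (Brooks and Lindenstrauss, 2013).

**Notation.** Fix $\lambda>1$ and let $G=(V,E)\sim\mathrm{ER}_n(\lambda/n)$. Its largest component is $\mathcal C$, its maximum degree is $\Delta$, and $\ell=\log_\lambda n$. *Almost all nodes* means all but $o(n)$ nodes of $\mathcal C$, and *almost all pairs* means all but $o(n^2)$ pairs in $\mathcal C^2$. Error terms are deterministic. They may depend on fixed constants, but never on the lengths or on a quantified set or map. We write w.h.p. for "with probability tending to 1", and $\|\cdot\|$ for the Euclidean norm and its operator norm.

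## 2 Weighted Shortest Paths and Local-Global Algorithms

Given lengths $w:E\to[1,\infty)$, let $d=d_w$ be the shortest path distance on $\mathcal C$, and let $N_t(A)=\{v:d(v,A)\le t\}$. The distance $d_1$ for unit lengths is measured in *hops*.

### 2.1 The algorithm and its two estimates

We analyze Algorithm 1 of [LG], which is adapted from Das Sarma et al. (2010).

*Local step.* In each of $R$ rounds and for each $i=0,\dots,r$, form a seed set from $2^i$ independent uniform samples of $V$. For each seed set $S$, node $u$ stores $d(u,S)$ and a nearest seed $\sigma_S(u)$. Ties are broken arbitrarily, and sets that miss $\mathcal C$ are ignored. The dimension is $D=R(r+1)$.

*Global step.* Return
$$\hat d(u,v)=\max_S|d(u,S)-d(v,S)|,\qquad \tilde d(u,v)=\min_{S:\,\sigma_S(u)=\sigma_S(v)}\big(d(u,S)+d(v,S)\big).$$

The triangle inequality gives $\hat d\le d\le\tilde d$. For fixed $G$ and $w$, define
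$$p^-(w)=\mathbb P\big(\hat d(u,v)\ge(1-\varepsilon)d(u,v)\big),\qquad p^+(w)=\mathbb P\big(\tilde d(u,v)\le(1+\varepsilon)d(u,v)\big).$$
These probabilities are over the seeds and over independent uniform $u,v\in\mathcal C$.

### 2.2 Volume entropy and admissible lengths

A walk $\gamma=(x_0,\dots,x_k)$ with $k\ge0$ is *non-backtracking* (NB) if $x_{i+1}\ne x_{i-1}$ for all $i$. It has $|\gamma|=k$ steps and total length $w(\gamma)$. The *volume entropy* (see, e.g., Lim, 2008) is
$$h=h(w)=\inf\Big\{\beta\ge0:\sum_{\gamma\text{ NB in }\mathcal C}e^{-\beta w(\gamma)}<\infty\Big\}.$$
We put $L=L(w)=(\log n)/h(w)$. Increasing the lengths cannot increase $h$, and
$$h(1)/b\le h(w)\le h(1)\quad\text{for }w\in[1,b]^E.\tag{1}$$

Fix constants $W\ge2$ and $c>0$. We call $w$ **admissible** if either

- $w\in[1,2]^E$, or
- $w\in[1,W]^E$ and $h(w)\ge\frac12\log\lambda+c$.

## 3 Lower and Upper Bound Distortions under Adversarial Lengths

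The randomness of $G$ enters this section only through four properties, none of which involves $w$.

**Lemma 3.1.** *The following hold w.h.p.*

- **(P1)** *There are $\kappa=n^{o(1)}$ and $\lambda_n=\lambda+o(1)$ such that, for every $k\ge0$, at most $\kappa\lambda_n^k$ NB walks of $k$ steps start at any given node. In particular, $\Delta\le n^{o(1)}$.*
- **(P2)** *For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that every set $U$ of at most $n^{1-\theta}$ nodes spans at most $(1+C_\theta/\log n)|U|$ edges.*
- **(P3)** *For each $\eta>0$ there is a constant $\theta\in(0,1)$ such that any two subsets of $\mathcal C$ of size at least $n^{1-\theta}$ are at most $\eta\log n$ hops apart.*
- **(P4)** *$|\mathcal C|=(\zeta+o(1))n$, where $\zeta>0$ and $\lambda(1-\zeta)<1$. Almost all pairs satisfy $d_1(u,v)=(1+o(1))\ell$.*

*Proof.* See Appendix A.

### 3.1 Lower bound distortion

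**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$ and $\delta>0$. W.h.p., the following hold simultaneously for all admissible $w$, and in particular for all $w\in[1,2]^E$.*

1. *If $R\ge n^{1-\varepsilon+\delta}$ and $r\ge0$, then $p^-(w)=1-o(1)$.*
2. *Let $D\le n^{1-\varepsilon-\delta}$, and let $F:\mathcal C\to\mathbb R^D$ satisfy $\|F(u)-F(v)\|_\infty\le d(u,v)$ for all $u,v$. Then only $o(n^2)$ pairs satisfy $\|F(u)-F(v)\|_\infty\ge(1-\varepsilon)d(u,v)$.*

**Idea of the proof.** The adversary can speed up or slow down the growth of any single neighborhood. We show that typical neighborhoods nevertheless grow like $e^{ht}$ at every scale. The upper estimate is a bound on the $\mathcal C\times\mathcal C$ matrices
$$\Gamma_\beta(x,y)=\sum_{\gamma\text{ NB from }x\text{ to }y}e^{-\beta w(\gamma)},\qquad M_t(x,y)=\mathbf 1\{d(x,y)\le t\}.$$

**Lemma 3.3.** *Assume (P1)–(P4). Let $w\ge1$ and $h_*=\max\{h,\frac12\log\lambda\}$. For fixed $\delta\in(0,1]$ and all $t\ge0$,*
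$$\|\Gamma_{h_*+\delta}\|\le n^{o(1)},\qquad\|M_t\|\le n^{o(1)}e^{h_*t}.$$
*Moreover, $h(1)=\log\lambda+o(1)$, and $\|M_t\|\le n^{o(1)}e^{ht}$ for admissible $w$.*

*Proof.* See Appendix C.

The matching lower estimate holds for every set that avoids a small number of exceptional nodes.

**Proposition 3.4.** *Assume (P1)–(P4) and fix $\tau>0$. For every admissible $w$ there is a set $V^\circ\subseteq\mathcal C$, containing almost all nodes, with the following property. For every nonempty $A\subseteq V^\circ$, almost all nodes $v$ satisfy*
$$d(v,A)\le\frac{\log(n/|A|)}{h}+\tau L.$$

*Proof.* See Appendix D.

**Corollary 3.5.** *In the setting of Proposition 3.4:*

1. *Almost all pairs satisfy $(1-\tau)L\le d(u,v)\le(1+\tau)L$.*
2. *Let $X\subseteq V^\circ$ with $|X|\ge n^s/\log n$, and let $a\in[0,1]$ with $s+a-1\ge2\tau$. Then almost all nodes $v$ satisfy $|X\cap N_{aL}(v)|\ge n^{s+a-1-2\tau}$.*

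*Proof.* At most $n\|M_{(1-\tau)L}\|=o(n^2)$ pairs are within distance $(1-\tau)L$. Proposition 3.4 for singletons gives the other half of part 1.

For part 2, choose as many disjoint subsets of $X$ of size $\lceil n^{1-a+\tau}\rceil$ as possible. For large $n$ there are at least $2n^{s+a-1-2\tau}$ of them. Each is within distance $aL$ of almost all nodes. By Markov's inequality, almost all nodes are within distance $aL$ of at least half of them. □

Part 2 supplies about $n^\varepsilon$ nodes that are close to $u$ and far from $v$, and any one of them is a good seed. Conversely, Proposition 3.4 forces every 1-Lipschitz function to concentrate, so one coordinate can serve only few pairs. Appendix B gives the full proof of Theorem 3.2.

### 3.2 Upper bound distortion

The next theorem allows the same seed sizes as Theorem 3.4 of [LG], with about the square root of its number of rounds.

**Theorem 3.6.** *Fix $\varepsilon\in(0,1)$ and $\delta>0$. W.h.p., the following hold simultaneously for all admissible $w$.*

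1. *If $R\ge n^{(1-\varepsilon)/2+\delta}$ and $r\ge\lfloor\frac{1-\varepsilon}2\log_2n\rfloor$, then $p^+(w)=1-o(1)$.*
2. *If $D\le n^{(1-\varepsilon)/2-\delta}$, then $p^+(w)=o(1)$, whatever sizes are prescribed for the $D$ seed sets.*

**Idea of the proof.** Two typical balls of radius $(1+\varepsilon)L/2$ have about $n^{(1+\varepsilon)/2}$ nodes each. Two applications of Corollary 3.5 show that they share at least about $n^\varepsilon$ nodes. A seed set of the right size succeeds with probability comparable to the ratio of these numbers. For the converse, Lemma 3.3 bounds the total contribution of all possible common seeds. The full proof is in Appendix E.

## 4 Lengths That Differ by More Than a Factor of Two

**Theorem 4.1.** *Fix $W>2$, $\varepsilon\in(0,1)$ and $\delta>0$. The following hold w.h.p.*

1. *If $R\ge n^{1-2\varepsilon/W+\delta}$ and $r\ge0$, then $p^-(w)=1-o(1)$ and $p^+(w)=1-o(1)$ for all $w\in[1,W]^E$.*
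2. *Suppose $\varepsilon<\frac{W-2}{2W-2}$, so that*
$$y_0:=\frac{2\varepsilon}{W-2\varepsilon(W-1)}<\varepsilon.$$
*There is $w\in\{1,W\}^E$ such that $p^-(w)=o(1)$ whenever $D\le n^{1-y_0-\delta}$, whatever sizes are prescribed for the seed sets.*

**Idea of the proof.** For part 2, give length 1 to a deep breadth-first search tree and length $W$ to all other edges. Seen from a leaf, balls in the tree grow like $\lambda^{t/2}$, because a path must climb before it can descend. Elsewhere they grow like $\lambda^{t/W}$. When $W>2$, typical shortest paths therefore pass through the tree. This reduces the typical distance without enlarging the small balls in which a useful seed must land. Both parts are proved in Appendix F.

## 5 Conclusion

On sparse ER graphs, the local-global algorithm has dimension exponents $1-\varepsilon$ and $(1-\varepsilon)/2$ for every choice of lengths within a factor 2 of each other. No larger factor has this property.

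**Limitations and future work.** We determine exponents only. In particular, for unit lengths Theorem 3.2(1) carries a factor $n^\delta$ that appears in Le et al. (2025; 2026) but not in the statement of [LG]. The guarantees cover almost all pairs, and the lengths may not depend on the seeds. Theorems 3.6(2) and 4.1(2) concern uniformly sampled seeds. For $W>2$, the exact worst-case exponents remain open.

## References

Anonymous [LG]. Local-global shortest path algorithms on random graphs, enhanced with GNNs. Manuscript.

S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala. Local versus global properties of metric spaces. *SIAM J. Comput.*, 2012.

I. Benjamini, G. Kozma, and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures & Algorithms*, 2014. arXiv:math/0610459.

S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. *Ann. Probab.*, 2017.

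J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

S. Brooks and E. Lindenstrauss. Non-localization of eigenfunctions on large regular graphs. *Israel J. Math.*, 2013.

A. Das Sarma, S. Gollapudi, M. Najork, and R. Panigrahy. A sketch-based distance oracle for web-scale graphs. *WSDM*, 2010.

R. van der Hofstad. *Random Graphs and Complex Networks*, volumes I and II. Cambridge University Press, 2017 and 2024.

M. Le, L. Ruiz, and S. Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

M. Le, L. Ruiz, and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

S. Lim. Minimal volume entropy for graphs. *Trans. Amer. Math. Soc.*, 2008.

E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

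N. Madras and G. Slade. *The Self-Avoiding Walk*. Birkhäuser, 1993.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 1996.

W. Parry. Intrinsic Markov chains. *Trans. Amer. Math. Soc.*, 1964.

## A Proof of Lemma 3.1

We begin with a notion that is also used in Appendices D and F. A *parent map* on $U\subseteq V$ is a partial map $p:U\to U$ such that $p(x)$ is adjacent to $x$ and $p(p(x))\ne x$, wherever these are defined. The edges $\{x,p(x)\}$ are *marked*. A step from $x$ to $p(x)$ is *up*, and its reverse is *down*.

An up step directly after a down step would backtrack. Hence **an NB walk along marked edges consists of up steps followed by down steps**. Such a walk of $k$ steps is determined by its endpoints and its number of up steps.

**(P4).** These are the classical giant component and typical distance theorems (van der Hofstad, 2017, Chapter 4; 2024, Chapter 2).

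**(P2).** Put $\eta=C_\theta/\log n$. For $s\le n^{1-\theta}$, let $j=\lfloor(1+\eta)s\rfloor+1$, so that $j-s\ge(1+\eta s)/2$. For large $n$, the expected number of $s$-sets spanning at least $j$ edges is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{e\lambda s}{2n}\Big)^j=\Big(\frac{e^2\lambda}2\Big)^s\Big(\frac{e\lambda s}{2n}\Big)^{j-s}\le n^{-\theta/4}\Big(\frac{e^2\lambda}2e^{-\theta C_\theta/4}\Big)^s.$$
If $C_\theta$ is large, the sum over $s$ is $o(1)$.

**(P1).** The number of nodes exactly $k$ hops from a given node is dominated by the size $Z_k$ of generation $k$ in a branching process with offspring law $\mathrm{Bin}(n,\lambda/n)$. For $a\ge0$ we have $\mathbb Ee^{aZ_{i+1}}\le\mathbb Ee^{\lambda(e^a-1)Z_i}$.

Choose $\beta>0$ with $e^{2\beta/(\lambda-1)}\le2$. Set $a_0=\beta\lambda^{-k}$ and $a_{i+1}=\lambda(e^{a_i}-1)\le\lambda a_ie^{a_i}$. Induction gives $a_i\le2\beta\lambda^{i-k}$ for $i\le k$, so $\mathbb E\exp(\beta Z_k/\lambda^k)\le e^{2\beta}$. Thus w.h.p. every hop sphere of radius $k\le m:=\lfloor\sqrt{\log n}\rfloor$ has at most $(2/\beta)\lambda^k\log n$ nodes.

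Every hop ball of radius $m$ spans at most one cycle. Otherwise, two edges outside its search tree, together with the tree paths to their endpoints, would give $s\le4m+1$ nodes spanning $s+1$ edges, contrary to (P2). So the ball has a parent map that marks all its edges.

For $k\le m$, it follows that at most $\kappa\lambda^k$ NB walks of $k$ steps leave any node, where $\kappa=(m+1)\lceil(2/\beta)\log n\rceil$. Cutting longer walks into blocks of $m$ steps proves (P1) with $\lambda_n=\lambda\kappa^{1/m}$.

**(P3).** Benjamini, Kozma and Wormald (2014, Section 2.2 and Theorem 4.2) prove that, for some constant $\alpha>0$, w.h.p. $\mathcal C$ has a subgraph $K$ with the following properties. Here volume means the sum of degrees in $K$.

- Every subset of $K$ with at most half the total volume is left by at least $\alpha$ times its volume in edges of $K$.
- For every $x$, at most $|E|e^{-\alpha x}$ components of $\mathcal C\setminus K$ are incident to $x$ or more edges.
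- Each node of $K$ is adjacent to at most $1/\alpha$ of these components.

Since $|E|=O(n)$ w.h.p., each such component has $O(\log n)$ nodes. Those with at least $x=(2\theta/\alpha)\log n$ nodes contain $O(n^{1-2\theta}\log n)$ nodes in total. Any set of at least $n^{1-\theta}$ nodes of $\mathcal C$ therefore has at least $n^{1-\theta-o(1)}$ nodes of $K$ within $x$ hops.

Each further hop multiplies the volume reached by at least $1+\alpha$, until it exceeds half the total. This takes at most $(\theta+o(1))\log n/\log(1+\alpha)$ hops. Two such neighborhoods intersect, which gives (P3) for small $\theta$.

Finally, a diagonal argument gives one event of probability $1-o(1)$ on which (P2) and (P3) hold for each fixed parameter once $n$ is large. □

## B Proof of Theorem 3.2

**Part 1.** We use the following observation, which also covers the upper bound.

*Observation.* Let $V^\circ$ contain almost all nodes, and suppose that $\rho\le\varepsilon d(u,v)$ for almost all pairs. Suppose also that for every $X\subseteq V^\circ$ with $|X|\ge n/\log n$, almost all $u$ satisfy $|X\cap N_\rho(u)|\ge q$. If $Rq/n\to\infty$, then $p^\pm(w)=1-o(1)$.

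To prove it, fix $v$ and let $X$ consist of the $\lceil n/\log n\rceil$ nodes of $V^\circ$ farthest from $v$. Almost all $u$ lie in $V^\circ\setminus X$. For such $u$, every $x\in X\cap N_\rho(u)$ satisfies
$$d(v,x)-d(u,x)\ge d(u,v)-\rho.$$
For almost all pairs, the $R$ singleton seed sets miss all these $x$ with probability at most $e^{-Rq/n}$. This handles $p^-$. For $p^+$, take instead the nodes of $V^\circ$ nearest to $v$, so that $d(u,x)+d(x,v)\le\rho+d(u,v)$.

Now fix $\tau<\min\{\varepsilon,\delta\}/3$. Corollary 3.5, with $s=1$ and $a=\varepsilon-\tau$, verifies the hypotheses for $\rho=(\varepsilon-\tau)L$ and $q=n^{\varepsilon-3\tau}$.

**Part 2.** Keep the same $\tau$ and $V^\circ$. Let $f$ be a coordinate of $F$ and let $\mu$ be a median of $f$ on $\mathcal C$. For $t\ge0$, at least half of $\mathcal C$ is at distance at least $t$ from $A=\{x\in V^\circ:f(x)\ge\mu+t\}$. If $A$ is nonempty, Proposition 3.4 gives $t\le\log(n/|A|)/h+\tau L$. Arguing likewise for $-f$, we get
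$$|\{x\in V^\circ:|f(x)-\mu|\ge t\}|\le2n^{1+\tau}e^{-ht}.$$
This bound is trivially true for $t<0$.

If $|f(u)-f(v)|\ge t\ge0$, some integer $j\in[0,t]$ satisfies $|f(u)-\mu|\ge j$ and $|f(v)-\mu|\ge t-j-1$. So $V^\circ$ contains at most $4(t+1)n^{2+2\tau}e^{-h(t-1)}$ such pairs.

Take $t=(1-\varepsilon)(1-\tau)L$ and sum over the coordinates. The total is at most $Dn^{1+\varepsilon+3\tau+o(1)}=o(n^2)$. Corollary 3.5(1) completes the proof. □

## C Proof of Lemma 3.3

Let $\beta\ge h_*+\delta/2$. By (P1) and $w\ge1$, every node $x$ satisfies
$$\sum_{\gamma\text{ NB from }x}e^{-2\beta w(\gamma)}\le\chi:=\kappa\sum_{k\ge0}(\lambda_n/\lambda)^ke^{-\delta k}=n^{o(1)}.\tag{2}$$

Concatenate an NB walk from $x$ to $y$ with one from $y$ to $z$, and erase the maximal part that is retraced at $y$. What remains is an NB walk $\gamma$ from $x$ to $z$. The original pair is determined by $\gamma$, one of its $|\gamma|+1$ positions, and the erased NB walk starting at that position. The erased walk was traversed twice, so (2) gives the entrywise inequality
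$$\Gamma_\beta^2\le\chi(\Gamma_\beta+H_\beta),\qquad H_\beta(x,z):=\sum_{\gamma\text{ NB from }x\text{ to }z}|\gamma|e^{-\beta w(\gamma)}.$$

The matrix $\Gamma_\beta$ is symmetric and nonnegative. Let $\psi\ge0$ be a unit eigenvector for its largest eigenvalue $g=g(\beta)=\|\Gamma_\beta\|$. If $g\ge2\chi$, the inequality gives $\langle\psi,H_\beta\psi\rangle\ge g^2/(2\chi)$. Since $e^{sw(\gamma)}\ge1+s|\gamma|$, we have $\Gamma_{\beta-s}\ge\Gamma_\beta+sH_\beta$ entrywise for $s\ge0$. Therefore
$$g\big(\beta-2\chi/g(\beta)\big)\ge2g(\beta).\tag{3}$$

Suppose that $g(h_*+\delta)>8\chi/\delta$, and iterate (3) from $\beta=h_*+\delta$. The total decrease in $\beta$ is at most $4\chi/g(h_*+\delta)<\delta/2$, while $g$ grows without bound. This is impossible, because $g$ is nonincreasing and $g(h_*+\delta/2)<\infty$. Hence $g(h_*+\delta)\le8\chi/\delta=n^{o(1)}$.

Shortest paths are NB, so $M_t\le e^{(h_*+\delta)t}\Gamma_{h_*+\delta}$ entrywise. As $\delta$ is arbitrary, this proves the bound on $\|M_t\|$ for $t\le2\ell$. For larger $t$, use $\|M_t\|\le n\le e^{h_*t}$.

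For unit lengths and a suitable $t=(1+o(1))\ell$, (P4) gives $\|M_t\|=\Omega(n)$. Hence $h_*\ge\log\lambda-o(1)$, and so $h(1)=h_*$. Also $h(1)\le\log\lambda_n$ by (P1).

By (1), every admissible $w$ now satisfies $\frac12\log\lambda-o(1)\le h\le\log\lambda+o(1)$. Thus $h_*=h+o(1)$ and $L=\Theta(\log n)$. The last assertion follows for $t\le L$, and it is trivial for $t>L$. □

## D Proof of Proposition 3.4

In Steps 1–5 we assume that $w\in[1,W]^E$ and $h\ge\frac12\log\lambda+c$. In particular, $L\le2\ell$. Put $m=\lceil L\rceil$.

**Step 1: random parent maps.** *If $|U|\le n^{1-\theta}$, there is a random parent map on $U$ that leaves each edge inside $U$ unmarked with probability at most $C_\theta/\log n$.*

Put $\eta=C_\theta/\log n$. By (P2), any set $E'$ of edges inside $U$ touches at least $|E'|/(1+\eta)$ nodes. By the fractional form of Hall's theorem, the edge–node incidence graph has a fractional matching that gives each edge of $G[U]$ total mass $1/(1+\eta)$. A fractional matching in a bipartite graph is a convex combination of matchings. Sample one of them, and set $p(x)=y$ when $\{x,y\}$ is matched to $x$. This is the required parent map.

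For any parent map, let $P_i(x,z)=\mathbf 1\{p^i(x)=z\}$. Its row sums are at most 1, and its column sums are at most $\kappa\lambda_n^i$ by (P1). So $\|P_i\|^2\le\kappa\lambda_n^i$. The matrix counting $k$-step NB walks along marked edges is entrywise at most $\sum_{i=0}^kP_iP_{k-i}^{\mathsf T}$, and
$$\Big\|\sum_{i=0}^kP_iP_{k-i}^{\mathsf T}\Big\|\le(k+1)\kappa\lambda_n^{k/2}.\tag{4}$$

**Step 2: a delocalized eigenvector.** For directed edges $e,f$ of $\mathcal C$, write $e\to f$ if $f$ starts at the head $e^+$ of $e$ and is not the reverse of $e$. Define
$$B_\beta(e,f)=\mathbf 1\{e\to f\}\exp(-\beta w(f)).$$
The series defining $h$ converges exactly when $B_\beta$ has spectral radius less than 1. By continuity, and since $h>0$, the matrix $B=B_h$ has spectral radius 1. The Perron–Frobenius theorem gives $\phi\ge0$ with $B\phi=\phi$ and $\|\phi\|^2=n$.

For any matrix $X$ indexed by nodes, the matrix $(X(e^+,f^+))_{e,f}$ has norm at most $\Delta\|X\|$. Also $B^i(e,f)\le\exp(\delta Wi)\Gamma_{h+\delta}(e^+,f^+)$ for every $\delta>0$. Lemma 3.3 therefore gives
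$$\|B^i\|\le n^{o(1)}\qquad(0\le i\le m).\tag{5}$$

Fix a small constant $\sigma>0$, to be chosen in Step 4. Let $Z=Z_+\cup Z_-$, where $Z_+=\{\phi>n^\sigma\}$ and $Z_-=\{\phi<n^{-\sigma}\}$. We claim that, for some constant $c'>0$,
$$\|\phi\mathbf 1_Z\|\le n^{-c'}\|\phi\|.\tag{6}$$

There are at most $\Delta n$ directed edges, so $\|\phi\mathbf 1_{Z_-}\|^2\le\Delta n^{1-2\sigma}$.

For $Z_+$, note that $|Z_+|\le n^{1-2\sigma}$. Let $k=\lfloor a\log n\rfloor$, where the constant $a>0$ satisfies $a\log\lambda<\sigma$ and $aC_\sigma\le\frac12$. Let $U$ be the set of nodes within $k$ hops of a head of an edge in $Z_+$. By (P1), $|U|\le n^{1-\sigma}$.

By Step 1, any given $k$-step NB walk inside $U$ is entirely marked with probability at least $\frac12$. The matrix counting all these walks is thus entrywise at most $2\,\mathbb E\sum_iP_iP_{k-i}^{\mathsf T}$. Using (4) and $w\ge1$,
$$\|\phi\mathbf 1_{Z_+}\|=\|(B^k\phi)\mathbf 1_{Z_+}\|\le2\Delta(k+1)\kappa\lambda_n^{k/2}e^{-hk}\|\phi\|\le n^{-ac+o(1)}\|\phi\|.$$
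This proves (6).

**Step 3: a chain that avoids $Z$.** Let $(e_i)$ be the Markov chain on $\{\phi>0\}$ with transition probabilities $B(e,f)\phi(f)/\phi(e)$. Given $e_i$, an NB continuation $e_{i+1},\dots,e_j$ has probability
$$\exp\Big(-h\sum_{l=i+1}^jw(e_l)\Big)\frac{\phi(e_j)}{\phi(e_i)}.\tag{7}$$

If $e_0$ has law $\phi^2/n$, then (5) and (6) give
$$\mathbb P(e_i\in Z)=\tfrac1n\langle\phi,B^i(\phi\mathbf 1_Z)\rangle\le n^{-c'+o(1)}\qquad(0\le i\le m).$$
Call a trajectory *flat* if $e_0,\dots,e_m\notin Z$. By a union bound, the trajectory is flat with probability $1-o(1)$.

Call $e$ *good* if the chain started at $e$ is flat with probability at least $\frac34$. Under $\phi^2/n$, the good edges have total mass at least $\frac12$. They lie outside $Z$, so each has mass at most $n^{2\sigma-1}$. Hence the set $V^*$ of their heads satisfies
$$|V^*|\ge n^{1-2\sigma}/(2\Delta)\ge n^{1-3\sigma}.$$
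For each $x\in V^*$, fix a good edge $e_x$ with head $x$.

**Step 4: growth from subsets of $V^*$.** Given $\theta\in(0,1)$, put $b=\lceil12C_\theta/\log\lambda\rceil$ and choose $\sigma<\theta/(6b+8)$. We claim that every nonempty $A\subseteq V^*$ satisfies
$$|N_{t+W}(A)|>n^{1-\theta},\qquad\text{where }t=\log(n/|A|)/h.\tag{8}$$

Suppose instead that $U=N_{t+W}(A)$ has at most $n^{1-\theta}$ nodes. Pick $x\in A$ uniformly and start the chain at $e_0=e_x$. Let $\gamma$ be the walk from $x$ along $e_1,\dots,e_j$, stopped as soon as its length reaches $t$. Then $j\le m$ and $\gamma$ stays in $U$.

Apply Step 1 to $U$, independently of $\gamma$. By averaging, we can fix a parent map under which the expected number of unmarked steps of $\gamma$ is at most $mC_\theta/\log n\le b/4$. So $\gamma$ has more than $b$ unmarked steps with probability at most $\frac14$.

Put $k=\lceil3\sigma L\rceil$. Each directed edge has at most one continuation by $k$ up steps. By (7), the probability that the trajectory is flat and $\gamma$ contains $k$ consecutive up steps is at most $mn^{2\sigma}e^{-hk}=o(1)$.

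Call $\gamma$ *regular* if $e_j\notin Z$, at most $b$ of its steps are unmarked, and it has no $k$ consecutive up steps. Then $\gamma$ is regular with probability at least $\frac34-\frac14-o(1)\ge\frac13$. By (7), each regular walk has probability at most
$$|A|^{-1}e^{-ht}n^{2\sigma}=n^{2\sigma-1}.$$
There are therefore at least $n^{1-2\sigma}/3$ regular walks.

Next we count the regular walks with a given last node. Cut such a walk just before each unmarked step. This gives at most $b+1$ pieces, each consisting of at most $k$ initial steps followed only by down steps. Read backward, the down steps follow $p$, so they are determined by their number. By (P1), the number of possible pieces with a given last node, including the empty piece, is at most
$$(m+1)(k+1)\kappa\lambda_n^k\le n^{6\sigma+o(1)}.$$

Hence at most $n^{6\sigma(b+1)+o(1)}$ regular walks end at any one node. It follows that $|U|\ge n^{1-(6b+8)\sigma-o(1)}>n^{1-\theta}$. This contradiction proves (8).

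**Step 5: passing to almost all nodes.** Fix a small $\eta>0$. Take $\theta$ from (P3), and then take $\sigma$ and $V^*$ as above. Let $V^\circ$ be the set of nodes within $\eta\log n$ hops of $V^*$. Since $|V^*|\ge n^{1-\theta}$, (P3) gives $|\mathcal C\setminus V^\circ|<n^{1-\theta}$.

Given a nonempty $A\subseteq V^\circ$, move each of its nodes by at most $\eta\log n$ hops into $V^*$. By (P1), the image $A'$ satisfies $|A'|\ge|A|n^{-\eta\log\lambda-o(1)}$. Apply (8) to $A'$, and then (P3) to the resulting neighborhood. Since $h\ge\frac12\log\lambda$, all but $n^{1-\theta}$ nodes $v\in\mathcal C$ satisfy
$$d(v,A)\le\frac{\log(n/|A|)}h+\big((2W+2)\eta+o(1)\big)\log n.$$
For small $\eta$, the last term is at most $\tau L$.

**Step 6: arbitrary lengths in $[1,2]$.** Let $\eta=\min\{\tau,1\}/3$ and $w'=\max\{1,w/(1+\eta)\}$. Then $w'\le w\le(1+\eta)w'$, and $w'$ takes values in $[1,2/(1+\eta)]$. By (1) and Lemma 3.3, $h(w')\ge(\frac12+\frac\eta4)\log\lambda$ for large $n$.

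Apply Steps 1–5 to $w'$, with accuracy $\eta$ in place of $\tau$. Since $h(w')\ge h(w)$, the resulting set $V^\circ$ gives, for almost all $v$,
$$d_w(v,A)\le(1+\eta)\Big(\frac{\log(n/|A|)}{h(w)}+\eta L(w)\Big)\le\frac{\log(n/|A|)}{h(w)}+\tau L(w).\qquad\square$$

## E Proof of Theorem 3.6

Fix $\tau<\min\{\varepsilon,\delta\}/6$, and take $V^\circ$ from Proposition 3.4.

**Part 1.** Put $a=(1+\varepsilon)/2-\tau$, and let
$$I=N_{aL}(u)\cap N_{aL}(v),\qquad J=N_{aL}(u)\cup N_{aL}(v).$$
Corollary 3.5(2) with $X=V^\circ$ gives $|V^\circ\cap N_{aL}(u)|\ge n^{a-2\tau}$ for almost all $u$. A second application, with $X=V^\circ\cap N_{aL}(u)$, gives $|I|\ge n^{\varepsilon-6\tau}$ for almost all pairs. Lemma 3.3 and Markov's inequality give $|J|\le n^{a+\tau/2}$ for almost all pairs.

Each round includes a seed set of $k$ samples, where $\frac12n^{(1-\varepsilon)/2}\le k\le n^{(1-\varepsilon)/2}$. Note that $k|J|/n=o(1)$. The probability that one sample lies in $I$ and all the others miss $J$ is
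$$k\frac{|I|}n\Big(1-\frac{|J|}n\Big)^{k-1}\ge\tfrac13n^{-(1-\varepsilon)/2-6\tau}.$$
With probability $1-o(1)$, this happens in some round. The sample in $I$ is then the unique nearest seed of both nodes. By Corollary 3.5(1), for almost all pairs this yields
$$\tilde d(u,v)\le(1+\varepsilon-2\tau)L\le(1+\varepsilon)d(u,v).$$

**Part 2.** If $S$ consists of $k$ uniform samples and $X,Y\subseteq V$ with $Y\ne\varnothing$, then
$$\mathbb P(S\text{ meets }X\text{ and misses }Y)\le k\frac{|X|}n\Big(1-\frac{|Y|}n\Big)^{k-1}\le\frac{|X|}{|Y|}.\tag{9}$$

Apply Corollary 3.5(2) with $X=V^\circ$ at every multiple $a$ of $\tau$ in $[2\tau,1]$. This gives a set $V'$, containing almost all nodes, such that
$$|\{z:d(v,z)<t\}|\ge n^{-3\tau}\min\{n,e^{ht}\}\qquad(v\in V',\ t>0).$$
By (9), a given $x\in\mathcal C$ is a nearest seed of $v\in V'$ with probability at most $n^{3\tau}Q(x,v)$, where $Q(x,v)=1/n+e^{-hd(x,v)}$. Entrywise,
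$$Q\le\tfrac2n\mathbf 1\mathbf 1^{\mathsf T}+\sum_{j=0}^{\lceil L\rceil}e^{-h(j-1)}M_j,$$
so $\|Q\|\le n^{o(1)}$ by Lemma 3.3.

It suffices to consider $u,v\in V'$ with $d(u,v)\le(1+\tau)L$. A seed set that succeeds for such a pair has a common nearest seed $x$ within distance $t=(1+\varepsilon)(1+\tau)L/2$ of one of the two nodes. The expected number of these pairs served by one set is therefore at most
$$2n^{3\tau}\sum_{u,x,v}M_t(u,x)Q(x,v)\le2n^{1+3\tau}\|M_t\|\,\|Q\|\le n^{1+(1+\varepsilon)/2+4\tau+o(1)}.$$
Multiplying by $D$ gives $o(n^2)$. □

Part 2 also holds if nearest seeds from different sets may be matched, as in Le et al. (2025). By independence of the sets, the expected number of additional pairs in $V'$ is at most $D^2n^{1+6\tau}\|Q\|^2=o(n^2)$.

## F Proof of Theorem 4.1

### F.1 Part 1

Fix $\tau<\min\{2\varepsilon/W,\delta\}/3$. Choose $c>0$ such that $\log n/(\frac12\log\lambda+c)\ge(2-\tau/2)\ell$.

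If $h(w)\ge\frac12\log\lambda+c$, then $w$ is admissible. The Observation of Appendix B applies as before, with $q=n^{\varepsilon-3\tau}$.

Otherwise, Lemma 3.3 shows that almost all pairs satisfy $d_w(u,v)\ge(2-\tau)\ell$. Apply Corollary 3.5(2) to the *unit* lengths, with $s=1$ and $a=2\varepsilon/W-\tau$. Since $d_w\le Wd_1$, the Observation applies to $w$ with
$$\rho=WaL(1)=(2\varepsilon-W\tau+o(1))\ell\le\varepsilon(2-\tau)\ell,\qquad q=n^{2\varepsilon/W-3\tau}.$$
In both cases $Rq/n\to\infty$. □

### F.2 Part 2

**Parameters.** Choose $y$ with $y_0<y<\min\{\varepsilon,y_0+\delta/2\}$, and put $\Lambda=2+2(W-1)y$. The inequality $y<\frac{W-2}{2W-2}$ gives $\Lambda<W$, and $y>y_0$ gives $\varepsilon\Lambda<Wy$. Choose $\tau>0$ with $\varepsilon\Lambda+5W\tau\le W(y-2\tau)$. Set
$$L^+=(\Lambda+3W\tau)\ell,\qquad L^-=(\Lambda-2W\tau)\ell,\qquad t_0=L^+-(1-\varepsilon)L^-.$$
Then $0<t_0\le W(y-2\tau)\ell$.

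**Construction.** Pick a uniform root $z_0\in V$. Grow a breadth-first search tree $T$ to depth $\lfloor(1-y)\ell\rfloor$, testing only pairs that join the current node to an undiscovered node. Given this exploration, any $k$ specified pairs that are not edges of $T$ are all edges of $G$ with probability at most $(\lambda/n)^k$. Give length 1 to the edges of $T$ and length $W$ to all other edges. Define
$$Y=\{z:d_1(z_0,z)\le(1+\tau)\ell\},\qquad Y_0=\{z\in Y:d_1(z_0,z)\ge(1-\tau)\ell\}.$$
Every node of $Y_0$ is at least $(y-\tau)\ell$ hops from $T$.

We show that the following hold w.h.p., conditionally on $z_0\in\mathcal C$. It follows that w.h.p. $G$ has a root for which they hold.

- **(a)** $Y_0$ contains almost all nodes, and every component of $G-Y$ has $O(\log n)$ nodes.
- **(b)** $d(z,z')<L^+$ for all $z,z'\in Y$.
- **(c)** Almost all pairs satisfy $d(u,v)>L^-$.

The first half of (a) follows from (P4). Given $Y$, the pairs within $V\setminus Y$ are still independent edges with probability $\lambda/n$. Since $|Y|=(\zeta+o(1))n$ and $\lambda(1-\zeta)<1$, they form a subcritical ER graph. Its components have $O(\log n)$ nodes w.h.p. (van der Hofstad, 2017, Chapter 4).

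For (b), route through $z_0$. Every $z\in Y$ satisfies $d(z_0,z)\le(\Lambda/2+W\tau)\ell+W$.

For (c), consider a simple path of length at most $L^-$ between nodes of $Y_0$. Suppose it has $k$ non-tree edges and $s$ tree edges, so that $Wk+s\le L^-$. The expected number of such paths with $s=0$ is at most $n^{1+\Lambda/W+o(1)}=o(n^2)$. If $s>0$, then $k\ge2(y-\tau)\ell$, and hence
$$k+s/2\le L^-/2-(W/2-1)k\le(1+y-2\tau)\ell.\tag{10}$$

By (P1) and (4), w.h.p. $T$ has at most $n^{1-y+o(1)}\lambda^{i/2}$ ordered pairs at tree distance $i$, for each $i\le L^-$. This is a property of $T$ alone, so we may condition on an exploration for which it holds.

Removing the $k$ non-tree edges from the path leaves $k+1$ segments, each a single node or a path in $T$. Suppose $q\ge1$ of them contain an edge. Their positions and lengths can be chosen in at most $((k+1)s)^q$ ways. The expected number of such paths is therefore at most
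$$(\lambda/n)^k\,n^{k+1-q}\big((k+1)s\,n^{1-y+o(1)}\big)^q\lambda^{s/2}=n\lambda^{k+s/2}\big(n^{-y+o(1)}\big)^q.$$
Summing over $q\ge1$ and over $k,s$ satisfying (10) gives at most $n^{2-2\tau+o(1)}$. Markov's inequality proves (c).

**Ball sizes.** Fix a root satisfying (a)–(c). A path from $Y_0$ uses only edges of length $W$ until it reaches $T$. So (P1) gives
$$|N_{t+1}(u)|\le n^{o(1)}\lambda^{t/W}\qquad(u\in Y_0,\ 0\le t\le t_0).\tag{11}$$

Next let $v\in Y_0$ and $0\le t\le t_0$. Move each $z\in Y_0$ by $\lceil t/W\rceil$ steps along a shortest path to $v$, stopping early if $v$ is reached. All these steps have length $W$. By (b), the new node is at distance less than $L^+-t$ from $v$. By (P1), each node is the image of at most $n^{o(1)}\lambda^{t/W}$ nodes. Thus
$$|\{z:d(v,z)<L^+-t\}|\ge n^{1-o(1)}\lambda^{-t/W}.\tag{12}$$

**Failure of the algorithm.** Fix $u,v\in Y_0$ with $d(u,v)>L^-$. Suppose that a seed set $S$ satisfies $d(v,S)-d(u,S)\ge(1-\varepsilon)d(u,v)$. This difference is then at least $L^+-t_0$.

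Let $x$ be a seed nearest to $u$, and let $z$ be the last node of $Y$ on a shortest path from $u$ to $x$. Then
$$d(v,z)-d(u,z)\ge d(v,x)-d(u,x)\ge L^+-t_0.$$
By (b), the integer $j=\lfloor d(u,z)\rfloor$ is at most $t_0$.

Let $X_j$ consist of $N_{j+1}(u)$ and all components of $G-Y$ adjacent to it. Then $x\in X_j$, and $|X_j|\le n^{o(1)}\lambda^{j/W}$ by (a), (11) and the bound on $\Delta$. Moreover, $d(v,S)\ge L^+-(t_0-j)$, so $S$ misses the set in (12) with $t=t_0-j$.

Apply (9), and sum over $j$ and over the two orders of $u,v$. One seed set succeeds for this pair with probability at most
$$n^{-1+o(1)}\lambda^{t_0/W}\le n^{y-1+o(1)}.$$
Together with (a) and (c), this gives $p^-(w)\le o(1)+Dn^{y-1+o(1)}=o(1)$. □
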